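# ON THE FLUCTUATIONS OF THE PERCEPTRON FREE ENERGY IN THE ANNEALED REGION

Claude

*Autonomous unpublished manuscript*

We study the Ising perceptron with a bounded activation whose first Hermite coefficient vanishes, the case in which the central limit theorem of Tindel [*Ann. Probab.* **33** (2005)] degenerates. For a fixed nonconstant activation, we show that $\log Z$ has Gaussian fluctuations of exact order $N^{-\gamma/2}$ at every density below the annealed threshold. The exponent is explicit, and every integer $\gamma\ge0$ occurs. Above the threshold, for bounded potentials, the fluctuations do not vanish. If the activation depends on $N$ and its first two Hermite coefficients vanish, the Gaussian limit persists below the threshold as long as an explicit variance exceeds $\exp(-\theta\log^2N)$ for some $\theta<1/2$. We construct examples showing that $1/2$ is optimal, and that every infinitely divisible law appears at smaller scales.

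**1. Introduction.** Let $\Sigma_N=\{-1,1\}^N$, and let $g_1,g_2,\ldots$ be independent standard Gaussian vectors of $\mathbb R^N$, called patterns. The perceptron model with density $\alpha>0$ and potential $u$ has partition function

$$(1)\qquad Z_{N,M}=\sum_{\sigma\in\Sigma_N}\exp\Big(\sum_{k\le M}u(S_k(\sigma))\Big),\qquad S_k(\sigma)=\frac{g_k\cdot\sigma}{N^{1/2}},\qquad M=\lfloor\alpha N\rfloor .$$

Here $u$ is measurable and bounded above, and the value $-\infty$ (a hard constraint) is allowed. Let $\xi$ be a standard Gaussian variable, and call $U=e^u/\mathbf E[e^{u(\xi)}]$ the activation. Writing $\mathrm{Av}$ for the uniform average over configurations, we will study

$$L_M=\frac{Z_{N,M}}{\mathbf E[Z_{N,M}]}=\mathrm{Av}\prod_{k\le M}U(S_k(\sigma)).$$

Its behavior is governed by the expansion of $U$ in the orthonormal Hermite polynomials $h_n$. We set

$$(2)\qquad f=U-1=\sum_{n\ge1}a_nh_n,\qquad K(x)=\sum_{n\ge1}a_n^2x^n .$$

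Extending the method of Comets and Neveu [9], Tindel [17, Theorem 3.2] gave a central limit theorem for $\log Z_{N,M}$ on the scale $N^{1/2}$. His hypothesis (H1) asks that $u$ be bounded and $\alpha$ small. His hypothesis (H2) bounds six derivatives of $u$ by an exponential in $N$, so that $u$ may vary with $N$. When $a_1=0$, for instance when $u$ is even, his limiting variance is zero, and the theorem only says that $N^{-1/2}\log L_M\to0$. We ask how far this can be improved: what is the true scale, up to which density does it hold, and do (H1) and (H2) force a Gaussian limit on that scale?

The known answers concern even activations. Abbe, Li and Sly [1] obtained a lognormal limit for the symmetric binary perceptron. Recently, Du, Gong, Huang and Li [11] treated general even activations, in the region where the second moment method applies and on its critical boundary. Their limit is nondegenerate when $a_2\ne0$. When $a_2=0$, they obtain $\log L_M\to0$, without a scale or a limit law. In other models, Gaussian fluctuations on polynomially small scales are known for the $p$-spin Hamiltonian, and stable ones on exponentially small scales for the random energy model [7].

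We assume that $U$ is bounded and $a_1=0$. Let $\alpha_c>0$ be the density up to which the quenched and annealed free energies agree (see Section 2.1). Our answers are the following.

(i) For fixed nonconstant $U$ and every $\alpha<\alpha_c$, the fluctuations are Gaussian and of exact order $N^{-\gamma/2}$ (Theorem 3.1). The integer $\gamma$ is determined by the first nonzero even and odd coefficients in (2), which enter it differently. No symmetry is needed, and $\alpha_c$ can exceed the second moment threshold by an arbitrarily large factor. Unlike [11], we do not treat critical densities or unbounded activations.

(ii) This range of densities is optimal, up to its endpoint. For bounded $u$ and $\alpha>\alpha_c$, no centering makes $\log Z_{N,M}$ tend to $0$ (Theorem 2.6).

(iii) If $U$ depends on $N$, $a_2=0$ and $\alpha<\alpha_c$, the central limit theorem holds down to variances $\exp(-\theta\log^2N)$ with $\theta<1/2$ (Theorem 3.2). It can fail for each $\theta>1/2$. Moreover, every infinitely divisible law is the limit of the normalized free energy for some potentials satisfying (H1) and (H2) (Theorem 4.1).

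Section 2 deals with the annealed region: we reduce $L_M$ to terms involving a few patterns at a time, and prove the lower bound (ii). The central limit theorems are stated and proved in Section 3, and the examples are built in Section 4.

Throughout, $\kappa$ is a positive constant independent of $N$. A sequence is *exponentially small* if it is at most $e^{-cN}$ for some $c>0$ and all large $N$, and $\mathcal R_N$ denotes such a sequence. Both $\kappa$ and $\mathcal R_N$ may differ between occurrences. Except in Theorem 2.6, estimates are meant for large $N$.

**2. The annealed region.** The activation may depend on $N$ unless we say that it is fixed. Our standing assumption is:

(A) *$0\le U\le B$ for a constant $B$ independent of $N$, and $a_1=0$.*

2.1. *Definition of the region.* Call a density $\alpha$ *annealed* if

$$\liminf_{N\to\infty}\mathbf P\big(L_{\lfloor\alpha N\rfloor}\ge e^{-\varepsilon N}\big)>0\qquad\text{for every }\varepsilon>0,$$

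and let $\alpha_c$ be the supremum of the annealed densities.

Set $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$. The letter $R$ alone stands for the overlap of two independent uniform configurations. For $\lambda\in[0,1)$, it satisfies

$$(3)\qquad \mathbf E[R^{2j}]\le\frac{(2j-1)!!}{N^j},\qquad \mathbf E[e^{\lambda NR^2/2}]\le(1-\lambda)^{-1/2},\qquad \mathbf P(|R|>\delta)\le2e^{-N\delta^2/2}.$$

Since $\mathbf E[f(S_1(\sigma))f(S_1(\sigma'))]=K(R(\sigma,\sigma'))$, we have $\mathbf E[L_M^2]=\mathbf E[(1+K(R))^M]$. Under (A), $|K(x)|\le K(1)x^2$ and $K(1)\le B$. Hence (3) and the Paley–Zygmund inequality give

$$(4)\qquad \alpha_c\ge\frac1{2\limsup_NK(1)}\ge\frac1{2B}.$$

REMARK 2.1. The annealed region can be much larger than the second moment region. Let $U_0$ be the density of $\mathcal N(0,1-b)$ with respect to $\mathcal N(0,1)$, where $0<b<1$. Its kernel satisfies $1+K_0(x)=(1-b^2x^2)^{-1/2}$. Choose $b$ such that $K_0(1)=\varepsilon^{-3}$, and set $U=1-\varepsilon+\varepsilon U_0$. Then $\mathbf E[L_M^2]\ge2^{-N}(1+1/\varepsilon)^M$, so the second moment threshold tends to $0$ with $\varepsilon$.

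On the other hand, $L_M$ is the average of the normalized partition functions of $U_0$ over a random set $I$ of patterns, each kept with probability $\varepsilon$. By convexity, $\log(1+K_0(x))\le x^2\log(1+\varepsilon^{-3})$. If $4\varepsilon\alpha\log(1+\varepsilon^{-3})<1$, the part of this average where $|I|\le2\varepsilon M$ therefore has a bounded second moment, and its mean tends to $1$. Thus $\alpha_c\to\infty$ as $\varepsilon\to0$.

We will work with the planted measures. Given a density $\alpha'$ and $M'=\lfloor\alpha'N\rfloor$, set

$$d\mathbf Q_\sigma=\prod_{k\le M'}U(S_k(\sigma))\,d\mathbf P,\qquad \mathbf Q=\mathrm{Av}\,\mathbf Q_\sigma,\qquad\text{so that}\quad d\mathbf Q=L_{M'}\,d\mathbf P .$$

The patterns are independent under $\mathbf Q_\sigma$. Call a function of the patterns *gauge invariant* if it is unchanged when any given coordinate changes sign in all the patterns. The law of such a function under $\mathbf Q_\sigma$ does not depend on $\sigma$.

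The next lemma is a version of the planting argument of [2]. Its events may also depend on auxiliary independent randomness.

LEMMA 2.2. *Suppose that $\alpha'$ is annealed.*

(a) *If $\mathbf P(E_N)\to1$, then $\mathbf Q(E_N)$ is not exponentially small along any subsequence.*

(b) *If $\mathbf P(A_N)$ is exponentially small, so is $\mathbf Q(A_N)$.*

PROOF. Point (a) follows from
$$\mathbf P(L_{M'}\ge e^{-\varepsilon N})\le\mathbf P(E_N^c)+e^{\varepsilon N}\mathbf Q(E_N).$$
For (b), fix $c>0$, and set
$$F=\log\mathrm{Av}\prod_{k\le M'}\big(U(S_k(\sigma))+c/\alpha'\big)\ \ge\ \log L_{M'}.$$
This function is gauge invariant, and changing one pattern changes it by at most $\log(1+B\alpha'/c)$. By the bounded differences inequality under $\mathbf Q_\sigma$, the probability $\mathbf Q(|F-\mathbf E_{\mathbf Q}[F]|\ge cN)$ is exponentially small.

Since $\mathbf E[e^F]\le e^{cN}$, we also have $\mathbf P(F\le2cN)\to1$. Point (a) then forces $\mathbf E_{\mathbf Q}[F]\le3cN$ for large $N$. Consequently,
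$$\mathbf Q(A_N)\le\mathbf Q(F\ge4cN)+e^{4cN}\mathbf P(A_N)\le\mathcal R_N+e^{4cN}\mathbf P(A_N),$$
and it suffices to take $c$ small. □

REMARK 2.3. The lemma does not use $a_1=0$. It has two consequences for a fixed bounded $U$.

First, $|\sum_{k\le M'}g_k|^2/(M'N)$ concentrates exponentially around $1$ under $\mathbf P$, and tends to $1+\alpha'a_1^2$ under $\mathbf Q$. So no positive density is annealed if $a_1\ne0$.

Second, $\log L_{M'}\ge\sum_k\log U(S_k(\sigma))-N\log2$. The law of large numbers under $\mathbf Q_\sigma$, and (b) applied to $\{L_{M'}\ge e^{cN}\}$, give $\alpha_c\le\log2/\mathbf E[U(\xi)\log U(\xi)]$. This is finite if $U$ is not constant.

2.2. *Reduction to a few patterns.* Truncated second moments have been used up to the true threshold in sparse models [8]; see also [12] for fluctuations up to the threshold in the spiked Wigner model. Since our fluctuations are very small, we need a truncation whose cost is exponentially small. We obtain it by testing a Gibbs sample on fresh patterns.

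PROPOSITION 2.4. *Assume* (A) *and $\alpha<\alpha_c$. For every $\delta>0$, there are events $\Omega_N$ such that*
$$\mathbf E[L_M\mathbf 1_{\Omega_N^c}]\le\mathcal R_N,\qquad \mathbf E[L_M^2\mathbf 1_{\Omega_N}]\le\mathbf E\big[(1+K(R))^M\mathbf 1_{|R|\le\delta}\big]+\mathcal R_N .$$

PROOF. Choose an annealed $\alpha'>\alpha$, and set $\eta=\delta^2/(4\alpha)$. Consider the Gibbs measure of the first $M$ patterns, defined as the uniform measure if $L_M=0$. Let $\hat\sigma$ be a sample from it, and let $X$ be the Gibbs probability that two independent samples satisfy $|K(R(\sigma^1,\sigma^2))|>\eta$. Set
$$A_N=\Big\{\Big|\frac1{M'-M}\sum_{M<k\le M'}f(S_k(\hat\sigma))\Big|>\frac\eta2\Big\}.$$

Given $\hat\sigma$ and the first $M$ patterns, the terms of this sum are independent and bounded by $B$. Under $\mathbf P$ they are centered, so $\mathbf P(A_N)$ is exponentially small. Under $\mathbf Q_\sigma$ their mean is $K(R(\sigma,\hat\sigma))$. Hence
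$$\mathbf Q(A_N)\ge\tfrac12\mathrm{Av}\,\mathbf Q_\sigma\big(|K(R(\sigma,\hat\sigma))|>\eta\big)=\tfrac12\mathbf E[L_MX].$$
By Lemma 2.2(b), $\mathbf E[L_MX]\le e^{-8cN}$ for some $c>0$.

Take $\Omega_N=\{X\le e^{-4cN},\ L_M\le e^{cN}\}$. Markov's inequality and Lemma 2.2(b) show that $\mathbf Q(\Omega_N^c)$ is exponentially small, which is the first claim. Moreover,
$$\mathbf E[L_M^2\mathbf 1_{\Omega_N}]\le e^{-2cN}+\mathbf E[L_M^2(1-X)]=e^{-2cN}+\mathbf E\big[(1+K(R))^M\mathbf 1_{|K(R)|\le\eta}\big].$$
The integrand is nonnegative, and the set $\{|R|>\delta\}$ contributes at most $2e^{\alpha\eta N-\delta^2N/2}=2e^{-\delta^2N/4}$. □

Expanding the product in $L_M$, we can write

$$(5)\qquad L_M=\sum_{j=0}^MT_j,\qquad T_j=\sum_{k_1<\cdots<k_j\le M}\mathrm{Av}\prod_{i\le j}f(S_{k_i}(\sigma)).$$

The $T_j$ are orthogonal, with $T_0=1$, $\mathbf E[T_j^2]=\binom Mj\mathbf E[K(R)^j]$ and $|T_j|\le(BM)^j$.

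PROPOSITION 2.5. *Assume* (A) *and $\alpha<\alpha_c$. For fixed $d\ge0$ and $\delta>0$,*
$$\Big(\mathbf E\Big|L_M-\sum_{j\le d}T_j\Big|\Big)^2\le2\sum_{j>d}\frac1{j!}\mathbf E\big[|MK(R)|^j\mathbf 1_{|R|\le\delta}\big]+\mathcal R_N .$$

PROOF. Let $\Lambda=\sum_{j\le d}T_j$. Then $\mathbf E[L_M\Lambda]=\mathbf E[\Lambda^2]$, and $|\Lambda|$ is bounded by a polynomial in $N$. Proposition 2.4 therefore yields
$$\mathbf E[(L_M\mathbf 1_{\Omega_N}-\Lambda)^2]\le\mathbf E\big[(1+K(R))^M\mathbf 1_{|R|\le\delta}\big]-\sum_{j\le d}\binom Mj\mathbf E[K(R)^j]+\mathcal R_N .$$
By (3), inserting $\mathbf 1_{|R|\le\delta}$ in the last sum has an exponentially small cost. We conclude by the binomial formula and the bound on $\mathbf E[L_M\mathbf 1_{\Omega_N^c}]$. □

2.3. *A lower bound outside the region.* The following inequality holds for all $N$ and $M$, and does not require $a_1=0$.

THEOREM 2.6. *Suppose that $|u|\le D$, and set*
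$$\Delta=\frac{e^{-2D}}M\big(\log\mathbf E[Z_{N,M}]-\mathbf E[\log Z_{N,M}]\big).$$
*Then, for every $x\in\mathbb R$,*
$$\operatorname{Var}(\log Z_{N,M})\ge\frac\Delta2,\qquad \mathbf P\big(|\log Z_{N,M}-x|\ge(\Delta/8)^{1/2}\big)\ge\frac{\Delta}{16D^2}.$$
*If $D$ does not depend on $N$ and $\alpha>\alpha_c$, then $\limsup_N\Delta>0$.*

PROOF. Define $\mathbf Q_\sigma$ with $M'=M$, and let $W=1/L_M$. By gauge invariance,
$$\mathbf E_{\mathbf Q_\sigma}[W]=1,\qquad \mathbf E_{\mathbf Q_\sigma}[W\log W]=-\mathbf E[\log L_M].$$
Let $W'$ be obtained from $W$ by replacing $g_1$ with an independent copy. We apply the subadditivity of entropy [6, Chapter 4] to the product measure $\mathbf Q_\sigma$. By Jensen's inequality, each conditional entropy is at most the conditional covariance of $W$ and $\log W$. Thus
$$-\mathbf E[\log L_M]\le\frac M2\mathbf E_{\mathbf Q_\sigma}\Big[(W-W')\log\frac W{W'}\Big]\le M\,\mathbf E_{\mathbf Q_\sigma}\Big[W\log^2\frac W{W'}\Big],$$
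where the last step uses exchangeability and $1-e^{-t}\le t$.

The law of the copy of $g_1$ has density at most $e^{2D}$ with respect to the Gaussian law. Using this bound and gauge invariance again, we obtain
$$\Delta\le\mathbf E[(\log W-\log W')^2],$$
where all the patterns, including the copy, are now standard Gaussian.

The right-hand side is at most $2\operatorname{Var}(\log W)$, which gives the first inequality. Since $|\log W-\log W'|\le2D$, this difference is at least $(\Delta/2)^{1/2}$ in absolute value with probability at least $\Delta/(8D^2)$. A union bound gives the second inequality.

Finally, if $\alpha>\alpha_c$, then $\mathbf P(\log L_M<-\varepsilon N)\to1$ along a subsequence, for some $\varepsilon>0$. By the bounded differences inequality, $\mathbf E[\log L_M]\le-\varepsilon N/2$ along this subsequence. □

For a fixed bounded Borel $u$, the preprint [16] shows that $N^{-1}\mathbf E[\log Z_{N,M}]$ converges. With that result, which we do not use elsewhere, the upper limit in Theorem 2.6 is a limit.

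**3. The Gaussian case.** We now identify the fluctuations inside the annealed region.

3.1. *Statement of the results.* Suppose that $U$ is fixed, satisfies (A), and is not almost everywhere constant. Let $n_e$ (resp. $n_o$) be the smallest even (resp. odd) $n\ge1$ such that $a_n\ne0$, or $\infty$ if there is none. Then
$$\gamma=\min\Big(\frac{n_e}2-1,\ n_o-2\Big)$$
is a nonnegative integer, and $\gamma=0$ exactly when $a_2\ne0$.

THEOREM 3.1. *Let $U$ be as above, and $0<\alpha<\alpha_c$.*

1. *If $\gamma=0$, then $2\alpha a_2^2<1$ and*
$$\log L_M\xrightarrow{(\mathcal L)}\mathcal N(-\tau^2/2,\tau^2),\qquad\tau^2=-\tfrac12\log(1-2\alpha a_2^2).$$

2. *If $\gamma\ge1$, then*
$$N^{\gamma/2}\log L_M\xrightarrow{(\mathcal L)}\mathcal N(0,\tau^2),\qquad \tau^2=\alpha(2\gamma+1)!!\,a_{2\gamma+2}^2+\frac{\alpha^2}2(2\gamma+3)!!\,a_{\gamma+2}^4>0 .$$

For even, piecewise continuous $U$ in the second moment region, the first point is contained in [11, Theorem 1.2]. Lemma 4.2 will show that every $\gamma\ge0$ is attained by a smooth, compactly supported potential.

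The second point is a special case of a result for activations depending on $N$. Set

$$(6)\qquad v_N=\mathbf E[T_1^2]+\mathbf E[T_2^2]=M\,\mathbf E[K(R)]+\binom M2\mathbf E[K(R)^2].$$

THEOREM 3.2. *Assume* (A), *$a_2=0$ and $0<\alpha<\alpha_c$. Suppose that $v_N\ge\exp(-\theta\log^2N)$ for some $\theta<1/2$ and all large $N$. Then*
$$v_N^{-1/2}\log L_M\xrightarrow{(\mathcal L)}\mathcal N(0,1),\qquad \mathbf E|L_M-1|\sim(2v_N/\pi)^{1/2}.$$

The second relation says that the total variation distance between the planted and the Gaussian laws of the $M$ patterns is equivalent to $(v_N/2\pi)^{1/2}$.

3.2. *Proof of the CLT on small scales.* Write $f=f_e+f_o$ and $K=K_e+K_o$ for the decompositions into even and odd parts. By the symmetry $\sigma\mapsto-\sigma$, the term $T_1$ only involves $f_e$. For the same reason $T_2=T_2^e+T_2^o$, where these two terms are defined by (5) with $f_e$ and $f_o$ in place of $f$.

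LEMMA 3.3. *Assume* (A), *$a_2=0$, $\alpha<\alpha_c$ and $v_N\ge\exp(-\log^4N)$. Then $v_N\le\kappa/N$, and*
$$\mathbf E[(T_2^e)^2]+\big(\mathbf E|L_M-1-T_1-T_2^o|\big)^2\le\kappa N^{-1/5}v_N .$$

PROOF. We have $|K(x)|\le B|x|^3$ and $0\le K_e(x)\le Bx^4$. Since $\mathbf E[K(R)]=\mathbf E[K_e(R)]$, the bound on $v_N$ follows from (3).

Apply Proposition 2.5 with $d=2$ and $\alpha B\delta\le1/8$. The series there is at most $\mathbf E[|MK(R)|^3e^{M|K(R)|}\mathbf 1_{|R|\le\delta}]$. On $\{|R|\le N^{-2/5}\}$ we have $M|K(R)|\le\kappa N^{-1/5}$, so this set contributes at most $\kappa N^{-1/5}v_N$. By (3), its complement contributes at most
$$(BM)^3\,\mathbf E\big[e^{NR^2/8}\mathbf 1_{|R|>N^{-2/5}}\big]\le\kappa N^3e^{-N^{1/5}/8}\le N^{-1/5}v_N.$$
The same splitting gives
$$M^2\mathbf E[K_e(R)^2]\le\kappa N^{-1/5}\big(M\mathbf E[K_e(R)]+v_N\big),$$
which bounds $\mathbf E[(T_2^e)^2]$. □

We show next that $T_1$ essentially depends only on the lengths of the patterns. Set
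$$Y_k=\frac{|g_k|^2-N}{(2N)^{1/2}},\qquad Y=Y_1,\qquad m_j=\frac{(2j-1)!!}{N(N+2)\cdots(N+2j-2)}.$$

LEMMA 3.4. *There are polynomials $p_0=1,\ p_1(y)=y,\ p_2,\ldots$, with $\deg p_j=j$, which are orthonormal for the law of $Y$ and have the following property. If $d\le\log^2N$ and $P=\sum_{j=1}^da_{2j}m_j^{1/2}p_j$, then*
$$\mathbf E\Big[\Big(T_1-\sum_{k\le M}P(Y_k)\Big)^2\Big]\le\frac{2d^2}NM\,\mathbf E[P(Y)^2]+M\sum_{j>d}a_{2j}^2\mathbf E[R^{2j}].$$

PROOF. Let $h_j^*=\mathrm{Av}\,h_{2j}(S_1(\sigma))$, and let $h_j^\circ$ be the same average over the sphere of radius $N^{1/2}$. Both belong to the Wiener chaos of order $2j$. By rotation invariance, $h_j^\circ$ is a polynomial of degree at most $j$ in $Y$.

The number $m_j$ is the moment of order $2j$ of a coordinate of a uniform unit vector. Hence
$$\mathbf E[(h_j^\circ)^2]=\mathbf E[h_j^\circ h_j^*]=m_j,\qquad\mathbf E[(h_j^*)^2]=\mathbf E[R^{2j}]\le e^{j^2/N}m_j .$$
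Set $p_j(Y)=m_j^{-1/2}h_j^\circ$. For $j\le d$ we get $\mathbf E[(h_j^*-h_j^\circ)^2]\le2d^2m_j/N$. The claim follows from the orthogonality of the chaoses and the independence of the patterns. □

Recall the hypercontractive inequality [15, Chapter 5]: a polynomial $F$ of degree at most $n$ in Gaussian variables satisfies

$$(7)\qquad\|F\|_p\le(p-1)^{n/2}\|F\|_2,\qquad p\ge2 .$$

A polynomial of degree $d$ in $Y$ has degree $2d$ in $g_1$. To reach the constant $1/2$, we need it to behave as if its degree were $d$.

LEMMA 3.5. *The ratio of the densities of $Y$ and $\xi$ tends to $1$ uniformly on $I_N=[-N^{1/10},N^{1/10}]$. Uniformly over $p\in[2,4]$ and polynomials $P$ of degree at most $\log^2N$,*
$$\mathbf E\big[|P(Y)|^p\mathbf 1_{Y\notin I_N}\big]\le e^{-N^{1/6}}\|P(Y)\|_2^p,\qquad\|P(Y)\|_p=(1+o(1))\|P(\xi)\|_p .$$

PROOF. By Stirling's formula, the logarithm of the ratio of the densities is $O((1+|y|^3)N^{-1/2})$ on $I_N$. Chernoff's bound gives $\mathbf P(Y\notin I_N)\le2e^{-N^{1/5}/4}$. By (7), $\|P(Y)\|_8\le7^{\log^2N}\|P(Y)\|_2$, so the tail estimate follows from the Cauchy–Schwarz inequality. The same tail estimate holds for $\xi$, and comparing the densities on $I_N$ gives the last claim. □

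PROOF OF THEOREM 3.2. We approximate $L_M-1$ by a martingale in the number of patterns. Its quadratic part is handled along the lines of Hall's theorem on degenerate $U$-statistics [13], with moments of order close to $2$ in place of fourth moments.

STEP 1. Fix $\theta'\in(\theta,1/2)$, and let $d=\lfloor\theta'\log N\rfloor$. By (3),
$$\mathbf E[R^{2d}]\le(2d/N)^d=\exp(-(\theta'+o(1))\log^2N)=o(v_N/N^2).$$
With $P$ as in Lemma 3.4, we may thus replace $T_1$ by $\sum_kP(Y_k)$, up to $o(v_N^{1/2})$ in $L^2$.

Let $\tilde f$ and $\tilde K$ be the expansions (2) restricted to the odd $n\le d$, and set
$$H(g_k,g_l)=\mathrm{Av}\,\tilde f(S_k(\sigma))\tilde f(S_l(\sigma)),\qquad w^2=\mathbf E[H(g_1,g_2)^2]=\mathbf E[\tilde K(R)^2].$$
We have $\|K_o(R)\|_2\le\kappa v_N^{1/2}/M$ and $\|K_o(R)-\tilde K(R)\|_2\le B\|R^d\|_2=o(v_N^{1/2}/M)$. Therefore
$$\mathbf E\Big[\Big(T_2^o-\sum_{l<k\le M}H(g_k,g_l)\Big)^2\Big]=\binom M2\mathbf E[K_o(R)^2-\tilde K(R)^2]=o(v_N).$$
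Introduce the martingale differences $X_k=P(Y_k)+\sum_{l<k}H(g_k,g_l)$. Together with Lemma 3.3, these estimates give

$$(8)\qquad\mathbf E\Big|L_M-1-\sum_{k\le M}X_k\Big|=o(v_N^{1/2}),\qquad M\|P(Y)\|_2^2+\binom M2w^2\sim v_N .$$

STEP 2. We check Lyapunov's condition. Since $\theta'<1/2$, there is $p\in(2,4]$ such that $\theta'p\log(p-1)<p-2$. Then
$$\varepsilon_N:=M^{1-p/2}(p-1)^{dp/2}\longrightarrow0 .$$
Let $\Gamma(g,g')=\mathbf E[H(g,g_1)H(g',g_1)]$ and $V(g)=\Gamma(g,g)$. The function $V$ is a finite sum of squares of polynomials of degree at most $d$, and its mean is $w^2$. Minkowski's inequality and (7) give $\|V\|_{p/2}\le(p-1)^dw^2$.

By (7) and Lemma 3.5, we also have $\|H\|_p\le(p-1)^dw$ and $\|P(Y)\|_p\le2(p-1)^{d/2}\|P(Y)\|_2$. Applying Rosenthal's inequality conditionally on $g_k$, and then (8), we get
$$\sum_{k\le M}\mathbf E|X_k|^p\le\kappa\big(M\mathbf E|P(Y)|^p+M^{1+p/2}\mathbf E[V^{p/2}]+M^2\mathbf E|H|^p\big)\le\kappa(\varepsilon_N+\varepsilon_N^2)v_N^{p/2}.$$

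STEP 3. As $P(Y_k)$ is even and $H(g_k,g_l)$ is odd in $g_k$, the sum of the conditional variances of the $X_k$ equals

$$(9)\qquad M\|P(Y)\|_2^2+\sum_{l\le M}(M-l)V(g_l)+2\sum_{l<l'\le M}(M-l')\Gamma(g_l,g_{l'}).$$

The second term has mean $\binom M2w^2$. By the von Bahr–Esseen inequality, its centered absolute moment of order $p/2$ is at most $\kappa M^{1+p/2}\mathbf E[V^{p/2}]\le\kappa\varepsilon_Nv_N^{p/2}$.

The summands of the third term are centered and orthogonal. Its second moment is thus at most $\kappa M^4\operatorname{tr}\mathcal H^4$, where $\mathcal H$ is the operator with kernel $H$ on the Gaussian $L^2$ space. Now $\mathcal H=\mathcal A\mathcal A^*$, where $\mathcal A$ has kernel $\tilde f(g\cdot\sigma/N^{1/2})$. The operator $\mathcal A^*\mathcal A$ acts on $L^2(\Sigma_N)$ with kernel $\tilde K(R(\sigma,\sigma'))$. It is diagonal in the basis $(\prod_{i\in J}\sigma_i)_J$, with eigenvalues that depend only on $|J|$ and vanish unless $1\le|J|\le d$. Every nonzero eigenvalue of $\mathcal H$ therefore has multiplicity at least $N$, and
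$$\operatorname{tr}\mathcal H^4\le(\operatorname{tr}\mathcal H^2)^2/N=w^4/N .$$

It follows that (9), divided by $v_N$, tends to $1$ in probability. By the martingale central limit theorem [14, Corollary 3.1], $v_N^{-1/2}\sum_kX_k$ converges in law to $\mathcal N(0,1)$. This sequence is bounded in $L^2$, so its first absolute moment converges too. Both claims now follow from (8) and $v_N\to0$. □

3.3. *Proof for a fixed activation.* When $\gamma=0$, we first need to know that the annealed region stops before the spectral threshold.

LEMMA 3.6. *If $U$ is fixed and satisfies* (A), *and $\alpha'$ is annealed, then $2\alpha'a_2^2\le1$.*

PROOF. Set $s=\mathbf E[\xi^2U(\xi)]=1+2^{1/2}a_2>0$ and $c=1/\alpha'$. Suppose that $|s-1|>c^{1/2}$, and note that $s<1$ then implies $c<1$.

We use the following result of Baik and Silverstein [3]. Take $M'$ independent centered Gaussian vectors with covariance $\mathrm{diag}(s,1,\ldots,1)$. The largest (if $s>1$) or smallest (if $s<1$) eigenvalue of their sample covariance matrix tends to $s+cs/(s-1)$, which lies outside $[(1-c^{1/2})^2,(1+c^{1/2})^2]$. By Gaussian concentration of singular values, a fixed deviation from this limit has exponentially small probability.

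Under $\mathbf Q_\sigma$, after a rotation of $\mathbb R^N$, the matrix of the patterns has $N-1$ standard Gaussian columns and an independent column $y$. The law of its singular values depends on $y$ only through $|y|$, and changing $|y|$ by $t$ moves them by at most $t$. Moreover, $|y|^2/M'$ concentrates exponentially around $s$. Hence the same eigenvalue estimate holds under $\mathbf Q$. Under $\mathbf P$, this eigenvalue tends to an endpoint of the above interval, which contradicts Lemma 2.2(a). □

PROOF OF THEOREM 3.1. Suppose first that $\gamma\ge1$. The moments of $N^{1/2}R$ converge to those of $\xi$, so
$$M\mathbf E[K_e(R)]\sim\alpha(n_e-1)!!\,a_{n_e}^2N^{1-n_e/2},$$
$$\binom M2\mathbf E[K_o(R)^2]\sim\frac{\alpha^2}2(2n_o-1)!!\,a_{n_o}^4N^{2-n_o},$$
where a term with an infinite index is zero. The remaining part of (6) is $O(N^{2-n_e})=o(N^{-\gamma})$. Moreover, $a_{2\gamma+2}=0$ unless $n_e=2\gamma+2$, and $a_{\gamma+2}=0$ unless $n_o=\gamma+2$. Thus $v_N\sim\tau^2N^{-\gamma}$ with $\tau>0$, and Theorem 3.2 applies.

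Suppose now that $\gamma=0$. By Lemma 3.6, $\zeta:=2\alpha a_2^2<1$. Fix $\lambda\in(\zeta,1)$, and take $\delta$ so small that $M|K(x)|\le\lambda Nx^2/2$ for $|x|\le\delta$. Proposition 2.5 and (3) give

$$(10)\qquad\limsup_N\Big(\mathbf E\Big|L_M-\sum_{j\le d}T_j\Big|\Big)^2\le\frac{2\lambda^{d+1}}{1-\lambda}.$$

It remains to find the joint limit of the $T_j$. Let $L(t)=\sum_jt^jT_j$. Averaging over $n$ configurations, we have
$$\mathbf E\Big[\prod_{i\le n}L(t_i)\Big]=\mathrm{Av}\Big(1+\sum_{A\subset\{1,\ldots,n\},\,|A|\ge2}J_A\prod_{i\in A}t_i\Big)^M,$$
where $J_A=\mathbf E[\prod_{i\in A}f(S_1(\sigma^i))]$.

The quantity $J_A$ is a bounded function of the overlaps, and is smooth near $0$. Differentiating the Gaussian density shows that its derivatives of order $r$ at $0$ are multiples of products $\prod_{i\in A}\mathbf E[f(\xi)h_{n_i}(\xi)]$ with $\sum_in_i=2r$. These vanish unless every $n_i\ge2$, which requires $r\ge|A|$. Hence $MJ_A\to0$ in every $L^p$ when $|A|\ge3$.

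On the other hand, the variables $MJ_{\{i,l\}}$ converge jointly, with all their moments, to $\zeta z_{il}^2/2$, where the $z_{il}$ are independent standard Gaussian variables. Consequently, coefficient by coefficient,
$$\mathbf E\Big[\prod_{i\le n}L(t_i)\Big]\longrightarrow\prod_{i<l}(1-\zeta t_it_l)^{-1/2}=\mathbf E\Big[\prod_{i\le n}L^*(t_i)\Big],$$
where, with independent copies $\xi_m$ of $\xi$,
$$L^*(t)=\exp\sum_{m\ge1}\Big(c_mt^m\xi_m-\frac{c_m^2t^{2m}}2\Big),\qquad c_m^2=\frac{\zeta^m}{2m}.$$

The first $d$ coefficients of the formal logarithm of $L(t)$ are polynomials in $T_1,\ldots,T_d$, and conversely. Their joint moments thus converge to those of the coefficients of $\log L^*(t)$, which are jointly Gaussian. So $(T_1,\ldots,T_d)$ converges in law to the corresponding coefficients of $L^*$. The series $L^*$ has almost surely a radius of convergence larger than $1$. By (10), $L_M$ converges in law to $L^*(1)$, and $\sum_mc_m^2=\tau^2$. □

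**4. The non-Gaussian case.** We now show that the restriction on $v_N$ in Theorem 3.2 is sharp.

4.1. *Statement of the result.* Call a sequence of potentials $(u_N)$ *regular* if each $u_N$ is even, smooth and supported in $[-2,2]$, its activation satisfies $a_1=a_2=0$, and $\|u_N\|_{C^6}\to0$. Such a sequence satisfies (A), and $\alpha_c=\infty$ by (4). For small $\alpha$ and large $N$, it also satisfies (H1) and (H2) of [17].

THEOREM 4.1. *Let $\alpha>0$.*

1. *Let $\theta>1/2$, and let $\beta<2$ be close enough to $2$. There are a regular sequence and constants $s_N>0$, $c_N\in\mathbb R$ such that $s_N^{-1}\log L_M-c_N$ converges in law to a nondegenerate stable variable of index $\beta$. Both $v_N$ and $s_N^2$ are of the form $\exp(-(\theta+o(1))\log^2N)$.*

2. *For every infinitely divisible law $\nu$, there are a regular sequence and constants $s_N>0$, $c_N\in\mathbb R$ such that the law of $s_N^{-1}\log L_M-c_N$ converges to $\nu$.*

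By convergence of types, no other normalization gives a nondegenerate Gaussian limit in the first example. The stable laws will come from sums of random exponentials, as in [4] and [7]. Here the sum runs over the patterns, and its fluctuations are produced by the few longest ones.

4.2. *Construction of the potentials.* We first prescribe finitely many Hermite coefficients. Moment matching through Legendre polynomials is also used in [10].

LEMMA 4.2. *There is a numerical constant $C$ with the following property. Let $n\ge2$, and let $e=(e_0,\ldots,e_n)$ vanish at the odd indices. There is an even smooth function $f$, supported in $[-2,2]$, such that $\mathbf E[f(\xi)h_i(\xi)]=e_i$ for $i\le n$ and $\|f\|_{C^6}\le n^{Cn}|e|$.*

PROOF. Fix an even smooth $\chi\ge0$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. The coefficients of the Legendre polynomials grow at most exponentially with the degree. Hence, for some numerical $C'$, every polynomial $Q$ of degree at most $n$ satisfies
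$$\|Q(\xi)\|_2+\|\chi Q\|_{C^6}\le n^{C'n}\,\mathbf E[\chi(\xi)Q(\xi)^2]^{1/2}.$$
In particular, the matrix $(\mathbf E[\chi(\xi) h_i(\xi)h_j(\xi)])_{i,j\le n}$ has an inverse of norm at most $n^{2C'n}$. Solve the linear conditions for $f=\chi Q$, and take the even part of the solution. □

Taking $n=2\gamma+2$ and $e=(0,\ldots,0,\varepsilon)$ with $\varepsilon$ small gives a fixed potential $u=\log(1+f)$ with exponent $\gamma$.

The next proposition shows that the free energy can imitate a very general sum of functions of the $Y_k$.

PROPOSITION 4.3. *Let $d=d_N\to\infty$ with $d\le\log^2N$, and let $\phi=\phi_N$ be functions such that*

$$(11)\qquad\begin{gathered} M\mathbf E[\phi(\xi)^2]\le N^{1/10},\qquad M\big(\mathbf E[(1+|\xi|)|\phi(\xi)|]\big)^2\to0,\\ M\sum_{j>d}\mathbf E[\phi(\xi)h_j(\xi)]^2\to0 .\end{gathered}$$

*Suppose that $\sum_{k\le M}\phi(Y_k)$, suitably centered, has a nondegenerate limit law $\nu$. Then there are a regular sequence and constants $s_N,c_N$ such that the law of $s_N^{-1}\log L_M-c_N$ tends to $\nu$, and*
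$$\log v_N\sim\log s_N^2\sim-d\log N.$$

PROOF. STEP 1. Let $\bar\phi=\phi\mathbf 1_{I_N}$. With probability tending to $1$, all the $Y_k$, $k\le M$, lie in $I_N$. Set
$$b_j=\mathbf E[\bar\phi(Y)p_j(Y)],\qquad P=\sum_{j=2}^db_jp_j .$$
By (11) and Lemma 3.5, the Hermite truncation of $\phi$ at degree $d$, evaluated at $Y$, is within $o(M^{-1/2})$ of $\bar\phi(Y)$ in $L^2$. The same is then true of the orthogonal projection $\sum_{j\le d}b_jp_j(Y)$. Also $Mb_1^2\to0$. Hence

$$(12)\qquad\sum_{k\le M}\big(\phi(Y_k)-b_0-P(Y_k)\big)\longrightarrow0\quad\text{in probability.}$$

Moreover, $\kappa^{-1}\le M\|P(Y)\|_2^2\le2N^{1/10}$. The lower bound follows from (12), because $\nu$ is nondegenerate.

STEP 2. Set $s_N=m_d^{1/2}(4d)^{-4(C+1)d}$, so that $\log s_N^2\sim-d\log N$. Apply Lemma 4.2 with $n=4d$ and
$$e_{2j}=s_Nb_jm_j^{-1/2}\quad(2\le j\le d),\qquad e_i=0\quad\text{otherwise}.$$
Since $m_j$ decreases in $j$ and $\|P(Y)\|_2\le1$, we get $\|f\|_{C^6}\le(4d)^{-4d}$. The potentials $u_N=\log(1+f)$ thus form a regular sequence.

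The coefficients $a_{2j}$ vanish for $d<j\le2d$, so Lemma 3.4 and (3) give
$$\mathbf E\Big[\Big(T_1-s_N\sum_{k\le M}P(Y_k)\Big)^2\Big]\le4d^2N^{-9/10}s_N^2+M(4d/N)^{2d}=o(s_N^2).$$
In particular $v_N\ge s_N^2/\kappa\ge\exp(-\log^4N)$, and Lemma 3.3 applies. As $T_2^o=0$, it yields $v_N\sim\mathbf E[T_1^2]\le\kappa N^{1/10}s_N^2$, and then $\mathbf E|L_M-1-T_1|=o(s_N)$.

Finally, $\log L_M-(L_M-1)$ is $O(v_N)=o(s_N)$ in probability. Therefore $s_N^{-1}\log L_M-\sum_kP(Y_k)\to0$ in probability, and (12) concludes the proof. □

PROOF OF THEOREM 4.1. Define $y_N$ by $M\mathbf P(\xi>y_N)=1$, so that $y_N^2\sim2\log N$. We take
$$\phi(y)=\psi\big(y_N(y-y_N)\big),$$
where $\psi$ does not depend on $N$ and $\int\min(\psi^2,1)e^{-x}\,dx<\infty$.

By Lemma 3.5 and Mills' estimate, on the range corresponding to $Y\in I_N$, the density of $y_N(Y-y_N)$ is uniformly
$$(1+o(1))M^{-1}\exp\big(-x-x^2/(2y_N^2)\big).$$
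Dominated convergence then gives, for $t\in\mathbb R$ and $\iota^2=-1$,
$$M\mathbf E\big[e^{\iota t\bar\phi(Y)}-1-\iota t\bar\phi(Y)\mathbf 1_{|\bar\phi(Y)|\le1}\big]\longrightarrow\int\big(e^{\iota t\psi}-1-\iota t\psi\mathbf 1_{|\psi|\le1}\big)e^{-x}\,dx .$$
Under (11), we also have $M|\mathbf E[e^{\iota t\bar\phi(Y)}]-1|^2\to0$. So $\sum_k\phi(Y_k)$, suitably centered, converges to an infinitely divisible law $\nu_\psi$ without Gaussian part. Its Lévy measure is the image of $e^{-x}dx$ under $\psi$, restricted to $\mathbb R\setminus\{0\}$. It remains to choose $\psi$ and to check (11).

For the first point, take $\psi(x)=e^{x/\beta}$ and $d=\lfloor\theta\log N\rfloor$. The Lévy measure is $\beta z^{-\beta-1}dz$ on $(0,\infty)$, so $\nu_\psi$ is stable of index $\beta$. Gaussian integration gives
$$M\mathbf E[\phi(\xi)^2]=N^{(2/\beta-1)^2+o(1)},\qquad\mathbf E[(1+|\xi|)\phi(\xi)]=N^{1/\beta^2-2/\beta+o(1)} .$$
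As $\beta\to2$, these exponents tend to $0$ and $-3/4$, which settles the first two conditions of (11).

The numbers $\mathbf E[\phi(\xi)h_j(\xi)]^2/\mathbf E[\phi(\xi)^2]$ are the weights of a Poisson law with mean $y_N^2/\beta^2\sim(2/\beta^2)\log N$. If $2/\beta^2<\theta$, Chernoff's bound shows that their sum over $j>d$ is at most $N^{-I(\beta)+o(1)}$, where
$$I(\beta)=\theta\log(\theta\beta^2/2)-\theta+2/\beta^2 .$$
Since $\theta>1/2$, we have $I(2)>0$. Hence $I(\beta)>(2/\beta-1)^2$ for $\beta$ close to $2$. The last condition of (11) follows, and Proposition 4.3 proves the first point.

For the second point, take $\psi\ne0$ smooth and compactly supported, and $d=\lfloor\log^2N\rfloor$. Then $M\mathbf E[\phi(\xi)^2]\le\kappa$ and $\mathbf E[(1+|\xi|)|\phi(\xi)|]\le\kappa y_N/M$. Furthermore,
$$M\sum_{j>d}\mathbf E[\phi(\xi)h_j(\xi)]^2\le\frac Md\mathbf E[\phi'(\xi)^2]\le\frac{\kappa y_N^2}d\longrightarrow0 .$$
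By Proposition 4.3, every translate of $\nu_\psi$ is attained.

The set of attained laws is weakly closed, by a diagonal argument. Letting $\psi$ approach step functions, we see that it contains every compound Poisson law with finitely many jump sizes. These laws are weakly dense among the infinitely divisible laws [5, Section 28], which ends the proof. □

REMARK 4.4. The potentials need not tend to $0$. Apart from evenness, boundedness and $\alpha<\alpha_c$, the convergence in Proposition 4.3 only uses the Hermite coefficients of $f$ up to order $4d$. Those of $\frac14\cos(Nx)$ are at most $N^{4d}e^{-N^2/2}$ in absolute value, so we may add this function to $f$ and compensate for them in Lemma 4.2. Then $|f|\le1/2$, and $\alpha_c\ge2$ by (4). For $\alpha<2$, the same limits are thus obtained with potentials of amplitude of order one, whose first six derivatives are $O(N^6)$, as (H2) permits.
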